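\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\xcPSD}{\operatorname{xc}_{\mathrm{PSD}}}

\begin{document}
\title[Semidefinite lifts for almost all permutations]{Linear-size semidefinite lifts for almost all vertices of the permutahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove that deleting at most an $\exp(-n^c)$ fraction of the columns from the slack matrix of the permutahedron $\Pi_n$ can reduce its positive semidefinite rank to $O(n)$. Every facet is retained and every remaining entry is exact. Geometrically, a convex subset of $\Pi_n$ with a semidefinite lift of linear size contains almost all $n!$ vertices. This order is optimal. Linear lifts, and semidefinite lifts whose vertex factors have bounded rank, require size $\Theta(n\log n)$ for the same task. Thus unbounded ranks save the entire logarithmic factor for almost all vertices, and no lower-bound method that tolerates such a deletion can give a superlinear bound for $\Pi_n$. Whether the remaining vertices can be included at linear size is left open.
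\end{abstract}
\maketitle

\section{Introduction}
A semidefinite program of order $O(n)$ can have a feasible region that projects into the permutahedron and reaches almost every vertex. A linear program with this property needs $\Omega(n\log n)$ inequalities. We construct the semidefinite program by writing each facet slack as a sum of small quadratic forms, most of them nearly independent of the vertex, and fitting all these forms into one matrix.

The permutahedron $\Pi_n$ is the convex hull of the permutations of $(1,\ldots,n)$. Its facet slacks are
\[
 \ell_S(x)=\sum_{i\in S}x_i-\binom{|S|+1}{2},\qquad \varnothing\ne S\subsetneq[n].
\]
For a set $V$ of vertices, let $r(V)$ be the least order of real PSD matrices $A_S,B_x$ with
\begin{equation}\label{eq:fact}
 \ell_S(x)=\tr(A_SB_x)\qquad\text{for every facet $S$ and every $x\in V$}.
\end{equation}
Write $r_m(V)$ for the least order when all $B_x$ have rank at most $m$, and $r_+(V)$ for the least order when all factors are diagonal. If $V$ consists of all vertices, then $r_+(V)$ and $r(V)$ are the linear and semidefinite extension complexities of $\Pi_n$ \cite{Y,GPT}.

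For the full vertex set, Goemans \cite{G} proved $r_+=\Theta(n\log n)$. Bhardwaj \cite{B} proved $r_m=\Theta(n\log n)$ for every fixed $m$, and $r\ge n+\log_3n-O(1)$. He asked whether vertex factors of growing rank permit size $o(n\log n)$ \cite[Problems P1 and P5]{B}. Our main result shows that they permit linear size once a very small fraction of the vertices is set aside.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, some set $V$ of vertices of $\Pi_n$ satisfies
\[
 |V|\ge\bigl(1-e^{-n^c}\bigr)\,n!\qquad\text{and}\qquad r(V)\le Cn.
\]
\end{theorem}

The theorem does not bound $\xcPSD(\Pi_n)$ itself. Section~\ref{sec:open} explains where the omitted vertices enter the proof.

\subsection{Consequences}
Both $n\log n$ lower bounds count vertices, so they survive the omission. We therefore obtain all three asymptotic orders.

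\begin{corollary}\label{cor:orders}
Fix $m\ge1$, and minimize over sets $V$ with $|V|\ge(1-e^{-n^c})n!$. Then
\[
 \min_V r(V)=\Theta(n),\qquad \min_V r_m(V)=\Theta(n\log n),\qquad \min_V r_+(V)=\Theta(n\log n).
\]
\end{corollary}

In particular, a superlinear lower bound for $\xcPSD(\Pi_n)$ cannot follow from a count of vertex factors, of any ranks, that remains valid on subsets of the vertices. Such a proof would have to be sensitive to the deletion of an $e^{-n^c}$ fraction of the columns.

The exceptional set can also be moved by symmetry. This gives a randomized formulation for arbitrary objectives.

\begin{corollary}\label{cor:geom}
For all sufficiently large $n$, there is a convex set $K\subseteq\Pi_n$ with a semidefinite lift of size at most $Cn$ that contains all but an $e^{-n^c}$ fraction of the vertices. For every linear objective, maximizing over a uniformly random coordinate permutation of $K$ gives the exact maximum over $\Pi_n$ with probability at least $1-e^{-n^c}$.
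\end{corollary}

\subsection{Proof method and relation to prior work}
Let $s$ be the indicator vector of $S$, and think of $k=|S|$ as a time. Element $i$ has an \emph{event} at time $x_i$, when the bit $t_i(k)=\one[x_i\le k]$ switches on. Since $s$ and $t(k)$ have the same number of ones,
\begin{equation}\label{eq:slack}
 \ell_S(x)=\sum_i(x_i-k)\bigl(s_i-t_i(k)\bigr)=\sum_i|x_i-k|\,\bigl(s_i-t_i(k)\bigr)^2 .
\end{equation}
The weight $|x_i-k|$ is a squared distance along a path with orthonormal steps, the discrete form of the Wiener spiral studied in \cite{NS}. The path is fixed, and only its base point depends on the vertex. Moving a base point has constant cost in the sense of Section~\ref{sec:compress}, although it records many bits of $x_i$.

The difficulty is exactness. Making $n$ such paths orthogonal at all $n$ times imposes about $n^3$ equations, while a matrix of linear order has $O(n^2)$ entries. We use all $n$ bits only at a coarse time resolution. As the resolution becomes finer, we merge the bits into fewer and fewer cyclic counters. A bounded number of merging steps suffices. For most permutations, two events of one counter are rarely close in time, and this makes each step inexpensive.

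The compression lemma uses the identity-perturbation method for fitting an ellipsoid to random points; see \cite{SCPW} for that problem and \cite{PTVW,KD} for the method. We need a version with prescribed Gram blocks, which may be singular, and prove it directly. The counters use the classical Johnson code. Goemans' upper bound instead uses the sorting networks of \cite{AKS}; see also \cite{Sz}. Fawzi--Safey El Din \cite{FS} bound the number of vertices of a size-$r$ spectrahedral shadow by $2^{r^2}$. The set $K$ in Corollary~\ref{cor:geom} has $2^{\Omega(r\log r)}$ vertices, but need not be a polytope.

\subsection{Organization}
Section~\ref{sec:basic} gives the lower bounds and deduces the corollaries. Section~\ref{sec:compress} proves the compression lemma. Section~\ref{sec:scales} divides the slack among time scales, and Section~\ref{sec:merge} treats one merging step. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Throughout, $n$ is sufficiently large. Constants are absolute unless stated otherwise, and no effort is made to keep them small.

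\section{Partial factorizations and lower bounds}\label{sec:basic}
The first bound below is the usual kernel argument \cite{GRT}. The second is Bhardwaj's count, applied to a subset of the vertices.

\begin{proposition}\label{prop:lower}
If $|V|>(1-1/n)n!$, then $r(V)\ge n$. For every nonempty $V$, one has $r_m(V)\ge m^{-1}\log_3|V|$.
\end{proposition}
\begin{proof}
In the first case, a union bound gives a vertex $x\in V$ whose neighbors $x^1,\ldots,x^{n-1}$ all lie in $V$. Here $x^k$ interchanges the values $k$ and $k+1$. Put $S_k=\{i:x_i\le k\}$. The kernel of $A_{S_k}$ contains the ranges of $B_x$ and of all $B_{x^j}$ with $j\ne k$, but not the range of $B_{x^k}$. Since $B_x\ne0$, these ranges span at least $n$ dimensions.

For the second bound we use the one-block case of \cite[Lemma 3.2]{B}. It says that if an even polynomial of degree at most four is nonnegative on the unit sphere of $\R^M$, and an even map of degree at most two sends its zero set on the sphere into a polytope, then the image contains at most $(3^M-1)/2$ vertices.

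The sum of all facet slacks is a positive constant on $\Pi_n$. Restricting to the range of $\sum_SA_S$ and applying a congruence, we may therefore assume $\tr B_x=1$ for all $x\in V$. For $Y\in\R^{r\times m}$, consider the nonnegative vector $(\tr(A_SYY^{\mathsf T}))_S$. Its squared distance from the affine hull of the slack vectors is an even quartic. On the zero set, the affine map recovering a point from its slacks takes values in $\Pi_n$. Every $x\in V$ is obtained from some $Y$ with $\|Y\|_F=1$. Hence $|V|\le3^{rm}$.
\end{proof}

\begin{proof}[Proof of the corollaries from Theorem~\ref{thm:main}]
In a diagonal factorization, each $B_x$ can be replaced by a rank-one PSD matrix with the same diagonal. Thus $r_m(V)\le r_+(V)=O(n\log n)$ by \cite{G}, and Corollary~\ref{cor:orders} follows from Proposition~\ref{prop:lower}.

Given \eqref{eq:fact}, put
\[
 K=\{y\in\operatorname{aff}\Pi_n:\text{some $B\succeq0$ has $\tr(A_SB)=\ell_S(y)$ for all $S$}\}.
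\]
This is an affine image of a slice of the PSD cone, and $V\subseteq K\subseteq\Pi_n$. A random coordinate permutation sends any fixed optimal vertex to a uniformly random vertex. This proves Corollary~\ref{cor:geom}.
\end{proof}

\section{Compression of Gram matrices}\label{sec:compress}
Put $D=\lfloor n^{1/100}\rfloor$. We show that many blocks of order at most $D$ fit into one matrix whose order depends on their number and on their total distance from the identity.

\subsection{Fitting prescribed blocks}
\begin{lemma}\label{lem:compress}
There are constants $c_0,C_0>0$ with the following property. Let $B_1,\ldots,B_m$, where $m\le n^2$, be PSD matrices of orders $d_a\le D$ such that
\[
 \|B_a\|\le D,\qquad \sum_a\|B_a^{1/2}-I\|_F^2\le\rho.
\]
Let $r\ge C_0(n+m+\rho)$, and let $G_a$ be independent $r\times d_a$ standard Gaussian matrices. With probability at least $1-e^{-n^{c_0}}$, some $X\succeq0$ satisfies $G_a^{\mathsf T}XG_a=B_a$ for all $a$.
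\end{lemma}
\begin{proof}
\emph{Removing small eigenvalues.}
By rotation invariance, assume the blocks are diagonal. Fix a small constant $\varepsilon>0$. For $\theta$ uniform in $(0,1-\varepsilon)$, replace each eigenvalue $\lambda<1-\varepsilon$ by $(1-\varepsilon)\one[\lambda>\theta]$. This expresses the given tuple as a convex combination of at most $mD+1$ tuples. By convexity and a union bound, it suffices to treat one of them.

It has $O(\rho/\varepsilon^2)$ zero eigenvalues. Require $X$ to vanish on the corresponding Gaussian columns. Their orthogonal complement has dimension at least $r/2$, and the projections of the other columns onto it are independent Gaussians. Rename this dimension $r$ and rescale. We now have independent vectors $g_i\sim N(0,I/r)$ and target eigenvalues $1+\Delta_i$, where
\[
 -\varepsilon\le\Delta_i\le D,\qquad
 \sum_{\Delta_i\le\varepsilon}\Delta_i^2=O(\rho),\qquad
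 \sum_{\Delta_i>\varepsilon}\Delta_i=O(\rho/\varepsilon).
\]

\emph{An approximate solution.}
Set $X_0=I+\sum_i\Delta_i(g_ig_i^{\mathsf T}-I/r)$. The terms with $\Delta_i>\varepsilon$ have sum $\succeq-I/4$ if $C_0$ is large. On a fixed unit vector, Bernstein's inequality bounds the absolute value of the quadratic form of the other terms by $1/8$, except with probability
\[
 2\exp\bigl(-\Omega(\min\{r^2/\rho,\,r/\varepsilon\})\bigr).
\]
Take $\varepsilon$ small, then $C_0$ large, and use a $1/4$-net of the sphere. This gives $X_0\succeq I/2$ with probability at least $1-e^{-r}$. With the same probability, the matrix $G$ with columns $g_i$ satisfies $\|G\|^2=O(D)$. See \cite[Sections 2.8 and 4.4]{V} for these estimates.

\emph{The exact correction.}
Let $p=(i,j)$ range over pairs $i\le j$ in a common block, and put
\[
 S_p=\tfrac12(g_ig_j^{\mathsf T}+g_jg_i^{\mathsf T}),\qquad
 H_p=\begin{cases}S_p-I/r,&i=j,\\2S_p,&i<j.\end{cases}
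\]
Write $T=(\langle S_p,H_{p'}\rangle)_{p,p'}=I+Z$. For fixed symmetric $U,U'$,
\begin{equation}\label{eq:moments}
 \E H_p=0,\qquad
 \E\langle U,H_p\rangle\langle S_p,U'\rangle=\frac{2\langle U,U'\rangle}{r^2}.
\end{equation}
It follows that $\|Z_{pp'}\|_{L^2}=O(r^{-1})$ for pairs in different blocks. In one block the bound is $O(r^{-1/2})$, as it is for $\langle g_i,g_j\rangle-\delta_{ij}$. Gaussian hypercontractivity gives the same bounds in $L^4$. It also shows that a Gaussian polynomial of degree at most eight exceeds $D$ times its $L^2$ norm in absolute value with probability $\exp(-\Omega(D^{1/4}))$ \cite[Theorems 5.10 and 6.7]{J}.

In $(Z^2)_{pp'}=\sum_uZ_{pu}Z_{up'}$, condition on the blocks of $p$ and $p'$. The other blocks contribute independently. By \eqref{eq:moments}, their total conditional mean has absolute value at most $2mD^2|T_{pp'}|/r^2$. Their fluctuation has $L^2$ norm $O(\sqrt m\,D^2/r^2)$. Adding the terms from the conditioned blocks gives
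\[
 \|(Z^2)_{pp'}\|_{L^2}=
 \begin{cases}O(D^2r^{-3/2}),&\text{different blocks},\\ O(D^2r^{-1}),&\text{the same block}.\end{cases}
\]
Similarly, the error of $X_0$ in equation $p=(i,j)$ is
\[
 \langle g_i,g_j\rangle-\delta_{ij}+\sum_{i'}Z_{p,(i',i')}\Delta_{i'},
\]
which has $L^2$ norm $O(D^2r^{-1/2})$.

Apply the tail bound to all these polynomials. In the maximum absolute row-sum norm, $Z$ is then $O(D^3)$ and $Z^2$ is $O(D^5r^{-1/2})$. Hence $T^{-1}=(I-Z)(I-Z^2)^{-1}$ exists and is $O(D^3)$. All equations are therefore satisfied by $X=X_0+\sum_pc_pH_p$ for some coefficients $c_p=O(D^6r^{-1/2})$. The correction equals $GCG^{\mathsf T}-(\tr C/r)I$, where $C$ is block diagonal with entries $c_p$. Its operator norm is $O(D^8r^{-1/2})<1/2$, so $X\succeq0$.
\end{proof}

\subsection{Layouts and their cost}
A \emph{layout} of dimension $d$ consists of a nonempty finite set of times $\tau$, a finite list of functions $F$ of $s$, and vectors $\phi_{F,\tau}\in\R^d$. The functions are called \emph{features}, and repetitions are allowed. A \emph{realization} of functions $(g_\tau)$ is a linear map $Y:\R^d\to\R^d\oplus\R^{d'}$, together with vectors $\psi_\tau$, such that
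\[
 g_\tau(s)=\Bigl\|\sum_FF(s)\,Y\phi_{F,\tau}+\psi_\tau\Bigr\|^2 .
\]
Its \emph{cost} is $\|Y-\iota\|_F^2$, where $\iota$ is the inclusion. The dimension $d'$ and the translations $\psi_\tau$ are unrestricted. Layouts with the same times can be added orthogonally. Their dimensions, functions, and costs then add.

\begin{proposition}\label{prop:layout}
Fix layouts indexed by $a$, each of dimension at most $D$, with $O(n)$ times in total. Fix also nonnegative functions $\theta_{a,\tau}(s)$. Suppose that, for every $x$ in a vertex set $\mathcal X$,
\[
 \ell_S(x)=\sum_{a,\tau}\theta_{a,\tau}(s)\,g^x_{a,\tau}(s),
\]
where the functions $g^x_{a,\tau}$ have realizations of cost at most $D/4$ in each layout and $O(n)$ in total. Then $r(V)=O(n)$ for some $V\subseteq\mathcal X$ with $|V|\ge(1-e^{-n^{c_0}})|\mathcal X|$.
\end{proposition}
\begin{proof}
Put $B_a=Y_a^{\mathsf T}Y_a$. Then $\|B_a\|\le D$. Also $\|B_a^{1/2}-I\|_F\le\|Y_a-\iota\|_F$, since $\tr(\iota^{\mathsf T}Y_a)\le\tr B_a^{1/2}$. By Lemma~\ref{lem:compress} and averaging, one choice of the $G_a$, with $r=O(n)$, works for the stated fraction of $\mathcal X$.

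Adjoin a coordinate vector $e_{a,\tau}$ for every time of every layout, and define
\[
 A_S=\sum_{a,\tau}\theta_{a,\tau}(s)\,v_{a,\tau}v_{a,\tau}^{\mathsf T},\qquad
 v_{a,\tau}=G_a\sum_FF(s)\phi_{F,\tau}+e_{a,\tau}.
\]
For a successful $x$, the maps $X^{1/2}G_a$ and $Y_a$ have the same Gram matrix. After enlarging the target of $X^{1/2}$, there are thus isometries $O_a$ with $X^{1/2}G_a=O_aY_a$. Extend $X^{1/2}$ by $e_{a,\tau}\mapsto O_a\psi_{a,\tau}$. The Gram matrix $B_x$ of the extension satisfies \eqref{eq:fact}.
\end{proof}

\subsection{Three kinds of features}
Different features will always use orthogonal coordinates. A feature has \emph{weight} $\beta$ if $\|\phi_{F,\tau}\|^2=\beta$ at every time. With $Y=\iota$ it contributes $\beta(F-\text{constant})^2$. We describe a realization by changing the images of these vectors. A sum of boundedly many changes costs at most a constant times the sum of their costs.

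A \emph{white} feature has $\phi_\tau=\sqrt\beta\,e_\tau$. Adding $y$ to its image at one time costs $\|y\|^2/\beta$.

A \emph{walk} of length $W$ and step $w$ has $W/w$ times $k_\tau$, spaced $w$ apart. Its vectors are
\[
 \phi_\tau=\alpha e_0+\frac{\sqrt w}{2}\sum_{j=1}^{W/w-1}\operatorname{sgn}(\tau-j-\tfrac12)\,e_j ,
\]
where $\alpha$ is chosen to give weight $W/2$ or $W$. Thus $\alpha^2\ge W/4$ and $\phi_{\tau+1}-\phi_\tau=\sqrt w\,e_\tau$. Adding vectors $y_\tau$ to the images costs at most
\begin{equation}\label{eq:walkcost}
 \frac1w\sum_\tau\|y_{\tau+1}-y_\tau\|^2+\frac4W\max_\tau\|y_\tau\|^2 .
\end{equation}
Indeed, add $(y_{j+1}-y_j)/\sqrt w$ to the image of $e_j$, and $(y_1+y_{W/w})/(2\alpha)$ to that of $e_0$.

\begin{lemma}\label{lem:walk}
Suppose $d_\tau=|y-k_\tau|\le4W$ for some real $y$ and all $\tau$, and let $0\le a\le3w$. Let $\omega_\tau=d_\tau-a$ when $d_\tau>4w$, and $0\le\omega_\tau\le4w$ otherwise. At cost $O(1)$, the walk can be given images of squared norms $\omega_\tau$, using its own coordinates and one new coordinate.
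\end{lemma}
\begin{proof}
Let $e'$ be the new unit vector. Where $d_\tau\le4w$, use $\sqrt{\omega_\tau}\,e'$. If $\tau_+$ is the first time beyond $y+4w$, use $\phi_\tau-\phi_{\tau_+}+\sqrt{\omega_{\tau_+}}\,e'$ for $\tau\ge\tau_+$. Proceed symmetrically on the left. The changes have norm $O(\sqrt W)$ and are constant apart from $O(1)$ jumps of norm $O(\sqrt w)$. Apply \eqref{eq:walkcost}.
\end{proof}

Finally, suppose the times are grouped into $2^J$ consecutive cells $Q$, with $J\ge1$. A \emph{dyadic} feature has
\[
 \phi_{F,Q}=\sqrt{\beta_F}\sum_{H\ni Q}\sqrt{\pi_H}\,e_{F,H}
\]
at all times in $Q$. Here $H$ ranges over dyadic intervals of cells, $\pi_H=1/2$ for a single cell, and $\pi_H=1/(2J)$ otherwise. Adding $y$ to its image in just one cell costs $2\|y\|^2/\beta_F$.

\begin{lemma}\label{lem:dyadic}
Let $E(Q)$ be symmetric matrices indexed by the dyadic features, with $\|E(Q)\|\le1/(4J)$. For the whole interval, let $E_H$ be the value of $E$ at its first cell. For any other $H$, let $E_H$ be the value at the first cell of $H$ minus the value at the first cell of its parent. At cost at most $4J^2\sum_H\|E_H\|_F^2$, one can obtain images $\sqrt{\beta_F}\,\eta_{F,Q}$ such that $(\eta_{F,Q})_F$ has Gram matrix $I+E(Q)$ for every $Q$.
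\end{lemma}
\begin{proof}
Apply $(I+E_H/\pi_H)^{1/2}$ to the coordinates indexed by $H$. The matrices $E_H$ with $H\ni Q$ sum to $E(Q)$. The cost follows from $|\sqrt{1+y}-1|\le|y|$ for $y\ge-1$.
\end{proof}

\section{Time scales and cyclic counters}\label{sec:scales}
Let $N$ be the least power of two with $N\ge n$. Add $N-n$ elements that have no event and whose bits are always zero. Put $h=1000$ and
\[
 R=P^6,\qquad q=R^{h+2},\qquad \mu=q^h,
\]
where $P$ is the largest power of two for which $\mu\le n^{1/100000}$. Thus $P=n^{\Theta(1)}$. The time scales are
\begin{equation}\label{eq:scales}
 w_l=\frac{N}{\mu^{22}(\mu q^3)^l}\quad(0\le l\le L),\qquad \mu q^3=(qR)^{h+2},
\end{equation}
where $L$ is the largest index with $w_L\ge1$. They are powers of two, and $L=O(1)$.

\subsection{Good permutations}
The \emph{lists} of level $l$ are the consecutive blocks of $\mu^l$ elements. A \emph{$w$-cell} is an interval $[aw,(a+1)w]\subseteq[0,N]$ with $a$ an integer. An event is \emph{near} this cell if its distance from the cell is at most $3w$. Each event is near at most eight $w$-cells.

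A list of level $l+1$ and a $w_l$-cell form a \emph{crowded pair} if at least two events of the list are near the cell. Call $x$ \emph{good} if, for each $l<L$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item every list of level $l+1$ has fewer than $P$ events near each $w_l$-cell;
\item there are at most $n/\mu^{20}$ crowded pairs.
\end{enumerate}

\begin{lemma}\label{lem:good}
All but an $\exp(-n^{\Omega(1)})$ fraction of the permutations are good.
\end{lemma}
\begin{proof}
For a fixed list and cell, the probability of at least $j$ near events is at most
\[
 (8\mu^{l+1}w_l/n)^j\le(16\mu^{-21})^j.
\]
Taking $j=P$ and a union bound proves (i) with the required probability. Taking $j=2$ shows that the expected number of crowded pairs is $O(\mu^{l+1}w_l)=O(n/\mu^{21})$. A transposition changes this number by $O(1)$. For such a function of a random permutation, a deviation $y$ from the mean has probability at most $2\exp(-\Omega(y^2/n))$ \cite{M}. Hence (ii) fails with probability $\exp(-\Omega(n/\mu^{40}))$.
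\end{proof}

\subsection{A telescoping sum}
Fix a good $x$. For a list $G$, put $z_G=\sum_{i\in G}s_i$. Its \emph{wires} are the $P$ bits
\[
 \Bigl\lfloor\frac{z_G+p}{P}\Bigr\rfloor\bmod2,\qquad 0\le p<P.
\]
Together they encode $z_G$ modulo $2P$. Each increment of $z_G$ flips exactly one wire, and any $P$ consecutive increments flip distinct wires.

For $G$ of level $l$ and real $k$ in a $w_l$-cell $Q$, define
\begin{equation}\label{eq:level}
 f_G^Q(s,k)=\sum_{b\text{ a wire of }G}\omega_b(k)\,\bigl(b(s)-b(t(k))\bigr)^2 .
\end{equation}
Here $\omega_b(k)=|y-k|$ if an event near $Q$, at time $y$, flips $b$. Otherwise $\omega_b(k)=w_l$. Condition (i) makes this unambiguous. Let $f_l$ be the sum of \eqref{eq:level} over the lists of level $l$, using the cell with $aw_l\le k<(a+1)w_l$. Let $f_{-1}$ be the last expression in \eqref{eq:slack}. At $k=|S|$,
\begin{equation}\label{eq:telescope}
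 \ell_S(x)=(f_{-1}-f_0)+\sum_{l=0}^{L-1}(f_l-f_{l+1})+f_L .
\end{equation}

Consider a middle summand, and write $W=w_l$ and $w=w_{l+1}$. A list $G$ of level $l+1$ is a union of lists $G_1,\ldots,G_\mu$ of level $l$. Call their wires the \emph{inputs} and the wires of $G$ the \emph{outputs}. For a $w$-cell $Q'$ inside a $W$-cell $Q$, the contribution of $G$ is
\begin{equation}\label{eq:merge}
 g(s,k)=\sum_{c=1}^{\mu}f_{G_c}^{Q}(s,k)-f_G^{Q'}(s,k),\qquad k\in Q'.
\end{equation}
From now on $s$ and $k$ vary independently.

\begin{lemma}\label{lem:affine}
For every $s$, the function $g(s,\cdot)$ is affine and nonnegative on $Q'$.
\end{lemma}
\begin{proof}
Complement a wire flipped at time $y$, if necessary, so that it changes from zero to one. If this event is near, the term of the wire in \eqref{eq:level} is
\[
 (y-k)b(s)+\max\{k-y,0\}.
\]
All other terms are constant in $k$. An event in $Q'$ occurs once with each sign in \eqref{eq:merge}, so the nonaffine parts cancel.

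Call a wire wrong if its values at $s$ and $t(k)$ differ. If a wrong input is not flipped by any event near $Q$, it contributes $W\ge4Pw\ge f_G^{Q'}$.

Suppose instead that every wrong input is flipped by such an event. The near events of $G_c$ move its counter through an interval of fewer than $P$ steps. Any residue outside this interval makes some other wire wrong. Thus $z_{G_c}(s)$ is congruent modulo $2P$ to the result of advancing or reversing the counter, from time $k$, through some of its near events. Let $d$ be the total signed number of steps over all $c$. By symmetry assume $d\ge0$. The inputs contribute the distances from $k$ to at least $d$ distinct future events of $G$. The wrong outputs correspond to the next $d$ events of $G$. These are near $Q$, and the events near $Q$ flip distinct outputs. Each wrong output therefore has weight equal to the distance to its event, or has weight $w$ while that distance exceeds $3w$. This proves $g\ge0$.
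\end{proof}

It is now enough to realize $g$ at the two endpoints of each $w$-cell. The interpolation coefficients are nonnegative and depend only on $k$.

\section{The cost of one merging step}\label{sec:merge}
Retain $l,G,W,w$. Divide $[0,N]$ into \emph{epochs} of length $U=N/\mu^l$, and fix one epoch. Take as times either the left endpoints of all its $w$-cells or their right endpoints. Each time carries the function \eqref{eq:merge} of its own cell.

\begin{proposition}\label{prop:merge}
There is a layout of dimension at most $\mu^5U/w$, independent of $x$, that realizes these functions for every good $x$ at cost
\[
 O(\mu+m_1+\mu^{20}m_2).
\]
Here $m_1$ counts events of $G$ within distance $3W$ of the epoch, and $m_2$ counts the $W$-cells of the epoch that are crowded for $G$.
\end{proposition}

\subsection{The layout}
Put $v_c=z_{G_c}\bmod2P$, an integer in $[0,2P)$. Arrange these variables as the leaves of a complete $q$-ary tree of height $h$. Each internal variable is the integer sum of its children. The outputs are functions of the root. We also use $\mu$ \emph{spare} variables
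\[
 a_c=2P(v_1+\cdots+v_{c-1})+v_c .
\]
Each variable $z$ has a scale $\beta_z$, a list $T_z$ of test bits, and a list of exported bits.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Variable & Scale & Test bits & Exported bits\\
\midrule
Leaf $v_c$ & $\beta_0=W/R$ & wires of $G_c$ & its parity\\
Height $0<i<h$ & $\beta_i=W/(qR)^{i+1}$ & parities of its children & its parity\\
Root & $\beta_h=W/(qR)^{h+1}$ & parities of its children & the outputs\\
Spare $a_c$ & $W/\mu^{10}$ & wires of $G_1,\ldots,G_c$ & none\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:scales}, $w=\beta_h/(qR)$. The features \emph{attached} to $z$ are its exported bits, each of weight $\beta_z/P$, and the indicators
\[
 \one[z=\alpha,\ b=\gamma]\qquad(b\in T_z,\ \gamma\in\{0,1\},\ \alpha\text{ a value of }z),
\]
each of weight $\beta_z/|T_z|$. The layout contains the following features.
\begin{enumerate}[label=\textup{(\alph*)}]
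\item Dyadic features over the $W$-cells: all attached features, and all inputs with weight $W/2$.
\item Walks: a second copy of each input, with weight $W/2$, step $w$, and separate coordinates for each $W$-cell.
\item White features: a second copy of each exported bit, with weight $w'=w/(h+1)$, and a second copy of each feature attached to a spare variable, with its original weight.
\end{enumerate}
There are $O(\mu^3P^3)\le\mu^4$ features, which gives the dimension bound.

\subsection{A quadratic identity on each cell}
Suppose $Q$ is not crowded. Let $t^0,t^1$ be the configurations on $G$ before and after its near event. If there is none, let both be the configuration throughout $Q$. Call a bit \emph{unchanged} if it has the same value at $t^0$ and $t^1$.

A variable is \emph{active} if the near event belongs to one of the lists on which it depends. The event changes one leaf by the odd number $1$ or $1-2P$. Hence exactly one test bit of an active variable $z$ changes. Denote it by $\sigma_z$, complemented if necessary to change from zero to one. For an inactive variable let $\sigma_z$ be its first test bit. If $F$ is $z$ itself or a feature attached to $z$, put
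\[
 \widetilde F(s)=F(s)-F\bigl(t^{\sigma_z(s)}\bigr).
\]
This subtracts from $F$ an affine function of a test bit. For an unchanged input put $\widetilde b=b-b(t^0)$. For the changing input put $\widetilde b=0$.

When there is an event, let $\sigma=\sigma_{-1}$ be the changing input, and let $\sigma_i$ be the changing bit exported at height $i$. Orient all of them from zero to one, and put
\[
 \delta_i=\sigma_i-\sigma_{i-1}=\widetilde\sigma_i,\qquad
 \widehat\sigma_i=\sigma_i-\sigma=\delta_0+\cdots+\delta_i\qquad(0\le i\le h).
\]
For an unchanged exported bit put $\widehat b=\widetilde b$. Define
\begin{align}
 K_z&=\sum_{F\text{ attached to }z}\beta_F\widetilde F^2,\notag\\
 \Theta&=\frac W2\sum_{b\text{ input}}\widetilde b^2-\sum_{z\text{ spare}}K_z
 -w'\sum_{b\text{ exported}}\widehat b^2-w\sum_{b\text{ output}}\widehat b^2 .\label{eq:theta}
\end{align}
The next lemma says that $\Theta$ has a Gram matrix close to the identity, despite the negative terms.

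\begin{lemma}\label{lem:theta}
Let $\xi=(\sqrt{\beta_F}\,\widetilde F)_F$, indexed by the dyadic features. There are symmetric matrices $E(Q)$, defined for all $W$-cells, such that $\Theta=\xi^{\mathsf T}(I+E(Q))\xi$ whenever $Q$ is not crowded, and
\[
 \|E(Q)\|=O(P^{-1/2}),\qquad \|E(Q)\|_F^2=O(\mu/P),\qquad
 \|E(Q_1)-E(Q_2)\|_F^2=O(m/P).
\]
Here $m$ counts the events of $G$ within distance $3W$ of the convex hull of $Q_1\cup Q_2$.
\end{lemma}
\begin{proof}
For a linear combination $f$ of the entries of $\xi$, let $\|f\|_*$ be the least Euclidean norm of a coefficient vector representing it. A product $ff'$ is a quadratic form in $\xi$ of Frobenius norm at most $\|f\|_*\|f'\|_*$. We write each term of $\xi^{\mathsf T}\xi-\Theta$ as a sum of small products.

\emph{Detecting a deviation.}
Put $\chi_z=\one[\widetilde z\ne0]$. The two indicators with $z=z(t^\gamma)$ and $\sigma_z=\gamma$ sum to $1-\chi_z$. Every other indicator of the pair $(z,\sigma_z)$ vanishes at $t^0$ and $t^1$, so it equals its own tilde. Thus
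\begin{equation}\label{eq:cells}
 \|\chi_z\|_*^2\le\frac{2|T_z|}{\beta_z},\qquad
 \|f(z,\sigma_z)\|_*^2\le\frac{|T_z|}{\beta_z}\sum_{\alpha,\gamma}f(\alpha,\gamma)^2
\end{equation}
whenever $f$ vanishes where $\widetilde z=0$.

We next choose an integer function $e_z$ of $(z,\sigma_z)$ that vanishes exactly where $\widetilde z$ does. For a leaf, let $e_z=\sum_{b\in T_z}\widetilde b^2$. This works because the wires determine the leaf. Since $\widetilde b^2=\pm\widetilde b$, we have $\|e_z\|_*^2\le2P/W$. For every other variable take $e_z=\widetilde z$.

By \eqref{eq:cells}, $\|\widetilde v_c\|_*^2=O(P^4/\beta_0)$. At height $i\ge1$, the function $\widetilde z$ is the sum of the $\widetilde v_c$ below $z$, minus $\lambda\widehat\sigma_{i-1}$ if $z$ is active. Here $|\lambda|<2P$ is the change in the active leaf. As $\|\delta_j\|_*^2\le P/\beta_j$,
\[
 \|e_z\|_*^2=O\bigl(P^4q^i/\beta_0+P^3/\beta_{i-1}\bigr).
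\]
For a spare variable, similarly, $\|e_z\|_*^2=O(P^6\mu/\beta_0)$. Let $\beta'_z$ be the weight of the dyadic test bits of $z$. The chosen scales give
\begin{equation}\label{eq:small}
 P\beta_z|T_z|\,\|e_z\|_*^2+\frac{\beta_z}{\beta'_z}=
 \begin{cases}O(P^5/R)=O(1/P),&z\text{ in the tree},\\ O(\mu^{-7}),&z\text{ spare}.\end{cases}
\end{equation}

\emph{Factoring $K_z$.}
For a fixed test bit $b$, the squared tildes of the indicators of $(z,b)$ sum to two if this pair differs from its value at $t^{\sigma_z}$, and to zero otherwise. Hence
\begin{equation}\label{eq:K}
 K_z=f_z+\frac{2\beta_z}{|T_z|}\sum_{\substack{b\in T_z\\ b\text{ unchanged}}}\bigl(\widetilde b^2-\widetilde b^2\chi_z\bigr),\qquad
 f_z=2\beta_z\chi_z+\frac{\beta_z}{P}\sum_{b\text{ exported by }z}\widetilde b^2 .
\end{equation}
The function $f_z$ depends only on $(z,\sigma_z)$, lies in $[0,3\beta_z]$, and vanishes where $e_z=0$. Write $f_z=e_z\cdot(f_z/e_z)$, with quotient zero there. The sum of $e_z^{-2}$ over the remaining pairs is $O(P)$ for a leaf and $O(1)$ otherwise. So \eqref{eq:cells} gives $\|f_z/e_z\|_*^2=O(P\beta_z|T_z|)$.

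In the first sum of \eqref{eq:K}, the squares $\widetilde b^2$ give a form of Frobenius norm $O(\beta_z/\beta'_z)$. The remaining terms are a multiple of $\chi_z\sum_b\pm\widetilde b$ and give a form of norm $O((\beta_z/\beta'_z)^{1/2})$. By \eqref{eq:small}, $K_z$ is represented with norm $O(P^{-1/2})$ for a tree variable and $O(\mu^{-3})$ for a spare variable.

Finally, $\|\widehat b\|_*^2=O(P/\beta_h)$ for every exported bit. The terms in the last two sums of \eqref{eq:theta} belonging to one variable therefore have norm $O(wP^2/\beta_h)=O(1/P)$.

\emph{Adding the forms.}
We have obtained $E(Q)=\sum_zE_z(Q)$. With the representations just given, $E_z$ involves only the features attached to $z$ or below it, and the inputs below it. It depends only on the restrictions of $t^0,t^1$ to the corresponding lists. Tree variables of equal height thus give matrices with disjoint supports. There are $O(1)$ heights, each event affects one variable at each height, and all spare variables together contribute Frobenius norm $O(\mu^{-2})$. This proves the three estimates. For a crowded cell, define $E(Q)$ by the construction with no event, using the configuration at its left endpoint. The same estimates apply.
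\end{proof}

Apply Lemma~\ref{lem:dyadic}, with $J=\log_2(U/W)=O(\log n)$. Each event contributes to $O(1)$ of the matrices $E_H$ of each dyadic length. The cost is therefore
\begin{equation}\label{eq:dycost}
 O\bigl(J^2(\mu+Jm_1)/P\bigr)=O(\mu+m_1).
\end{equation}
All remaining changes are confined to single $W$-cells, and different cells change the images of disjoint sets of coordinates.

\subsection{Cells with at most one event}
Fix a cell that is not crowded, and put $\Xi=\sum_F\xi_F\,\eta_{F,Q}$. Then $\|\Xi\|^2=\Theta$. We first make the dyadic features produce $\Xi$, up to translation. If there is no event, no change is needed. Otherwise remove the image of the changing input, and add
\[
 -\sum_{F\text{ attached to }z}\sqrt{\beta_F}\,\bigl(F(t^1)-F(t^0)\bigr)\eta_{F,Q}
\]
to the coefficient of $\sigma_z$ for each active $z$. This vector has squared norm $O(\beta_z)$. By \eqref{eq:small}, the total cost is $O(1)$.

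Treat the white features of the spare variables in the same way, so that they contribute $\sum_{z\text{ spare}}K_z$. This adds a vector of squared norm $O(W\mu^{-9})$ to the walk of $\sigma$ at each time. Since $W/w\le\mu^2$, its cost in \eqref{eq:walkcost} is $O(1)$.

Leave the walks of unchanged inputs and the white copies of unchanged exported bits as they are. If there is no event, these contributions sum to
\[
 W\sum_{b\text{ input}}\widetilde b^2-w\sum_{b\text{ output}}\widetilde b^2=g,
\]
and we are done. If there is an event at time $y$, put $d=|y-k|$ and $u=\sigma-\one[y\le k]$. The part of $g$ still to be realized is
\begin{equation}\label{eq:rest}
 \mathcal R=du^2-\omega(u+\widehat\sigma_h)^2+w'\sum_{i=0}^h\widehat\sigma_i^2+w\widehat\sigma_h^2 ,
\end{equation}
where $\omega=d$ if the event is near the current $w$-cell, and $\omega=w$ otherwise. We still have the coordinates of the walk of $\sigma$ and of the white copies of $\sigma_0,\ldots,\sigma_h$.

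Since $I+E(Q)\succeq I/2$, each linear combination $f$ of the entries of $\xi$ has a vector $\gamma(f)$ in the span of the $\eta_{F,Q}$ with
\[
 \langle\gamma(f),\Xi\rangle=f,\qquad \|\gamma(f)\|^2\le2\|f\|_*^2 .
\]

\emph{Times away from the event.}
Here $\omega=w$ and $d>3w$. Leave the white copies of the $\sigma_i$ as they are. They contribute $w'\sum_i(u+\widehat\sigma_i)^2$. Subtracting this from \eqref{eq:rest} leaves
\[
 (d-2w)u^2+2uf,\qquad f=-w\widehat\sigma_h-w'\sum_i\widehat\sigma_i .
\]
Replace $\Xi$ by $\Xi+u\gamma(f)$. This adds $2uf+\|\gamma(f)\|^2u^2$, and $\|\gamma(f)\|^2=O(w^2P/\beta_h)\le w$. The remainder is $(d-a)u^2$ with $a=2w+\|\gamma(f)\|^2\le3w$. Lemma~\ref{lem:walk} supplies it in orthogonal coordinates at cost $O(1)$, with image zero at the other times. The vector $\gamma(f)$ does not depend on $k$. Adding it to the walk on at most two intervals of times also costs $O(1)$.

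\emph{Times near the event.}
There are at most eight of these, and $d\le4w$. Since $\sigma$ and $\sigma_h$ are bits,
\[
 du^2-d(u+\widehat\sigma_h)^2=-(y-k)\widehat\sigma_h=-(y-k)\sum_{i=0}^h\delta_i\chi_{z_i},
\]
where $z_i$ is the active variable of height $i$. The last equality holds because $\delta_i$ vanishes when $\widetilde z_i=0$. Each $\widehat\sigma_i$ is a sum of some $\delta_j$, so \eqref{eq:rest} can be written as
\[
 \mathcal R=w\sum_i\delta_i^2+2\sum_i\delta_if_i,\qquad
 \|f_i\|_*^2=O(w^2q/\beta_h)=O(w/R).
\]
Here we used \eqref{eq:cells}. Replace $\Xi$ by $\Xi+\sum_i\delta_i\gamma(f_i)$. What remains is the quadratic form in $(\delta_i)$ with matrix
\[
 wI-\bigl(\langle\gamma(f_i),\gamma(f_j)\rangle\bigr)_{i,j}\succeq0,
\]
which we realize in new coordinates. The $\delta_i$ are differences of $\sigma,\sigma_0,\ldots,\sigma_h$. We have thus changed the walk and the $h+1$ white features by vectors of norm $O(\sqrt w)$ at $O(1)$ times. The cost is again $O(1)$.

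\subsection{Crowded cells}
In a crowded cell, set all images to zero except those of some white spare features. Fix a time. The terms of \eqref{eq:merge} are functions $\varphi_c(v_c)$ and $\varphi(v_1+\cdots+v_\mu)$. Let $M_c(Z)$ be the minimum of $\sum_{j\le c}\varphi_j(v_j)$ over attainable values with $\sum_{j\le c}v_j=Z$, and put $M_0(0)=0$. With $Z_c=v_1+\cdots+v_c$,
\[
 g=\sum_{c=1}^\mu\bigl(M_{c-1}(Z_{c-1})+\varphi_c(v_c)-M_c(Z_c)\bigr)
 +\bigl(M_\mu(Z_\mu)-\varphi(Z_\mu)\bigr).
\]
The first $\mu$ brackets are nonnegative because the lists are disjoint. The last is nonnegative by Lemma~\ref{lem:affine}. Each bracket is a function of one spare variable and is $O(\mu PW)$. Thus $g$ is a nonnegative combination of white indicator features, with coefficients $O(\mu PW)$. An indicator equals its square, so we may send these features to orthogonal vectors of the required lengths.

There are at most $\mu^4$ features and $\mu^2$ times, and each white spare feature has weight at least $W/(\mu^{11}P)$. The cell costs $O(\mu^{18}P^2)=O(\mu^{20})$. Together with \eqref{eq:dycost} and the cost $O(1)$ for each cell with one near event, this proves Proposition~\ref{prop:merge}.\qed

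\section{Proof of the linear bound}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the hypotheses of Proposition~\ref{prop:layout} for the set of good permutations, using \eqref{eq:telescope}.

\emph{The merging steps.}
Fix $l<L$. Divide the $U/\mu$ lists of level $l+1$ into at most $w$ groups of at most $U/w$ lists. For each group, epoch, and choice of endpoints, add the layouts of Proposition~\ref{prop:merge} orthogonally. There are at most $2w(N/w)=2N$ times in total. By Lemma~\ref{lem:affine}, $f_l-f_{l+1}$ is a combination of the realized functions with nonnegative coefficients depending only on $k$.

There are $N/\mu$ pairs of a list and an epoch. Each event is counted in at most two epochs, and there are at most $n/\mu^{20}$ crowded pairs. The total cost is therefore $O(n)$. Moreover,
\[
 U/w=\mu^{23}q^{3(l+1)}\le\mu^{23}N^{3/h}.
\]
By condition (i), $m_1=O(PU/W)$, and clearly $m_2\le U/W$. Hence each layout has dimension and cost
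\[
 O\bigl(\mu^{20}(U/w)^2\bigr)=O(\mu^{66}N^{6/h})=O(n^{0.007})\le D/4.
\]

\emph{The first step.}
A list of level zero has at most one nonconstant wire, namely $s_i$. On a $w_0$-cell, its contribution to $f_{-1}-f_0$ is zero if its event is near, and is
\[
 (|x_i-k|-w_0)\bigl(s_i-t_i(k)\bigr)^2
\]
otherwise. This is affine in $k$. For each choice of endpoints, Lemma~\ref{lem:walk} realizes it at cost $O(1)$ on a walk of length $N$ and step $w_0$. Use $w_0$ groups of $\mu^{22}$ elements. There are $2N$ times and total cost $O(n)$. Each layout has dimension and cost $O(\mu^{44})$.

\emph{The last step.}
For $f_L$, use one layout for each $w_L$-cell, with its integer times other than the right endpoint. Give every wire of level $L$ a walk of length and weight $w_L$ and step one. A wire with no near event needs no change. Every other wire costs $O(1)$ by Lemma~\ref{lem:walk} with $a=0$. There are $N$ times and total cost $O(n)$. Since $w_L<\mu q^3$, each layout has dimension and cost $O(Pw_LN/\mu^L)=O(\mu^{27}N^{3/h})\le D/4$.

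There are $L+2=O(1)$ steps, so Proposition~\ref{prop:layout} applies. Its exceptional fraction and that of Lemma~\ref{lem:good} sum to at most $e^{-n^c}$ for some $c>0$.
\end{proof}

\section{Open problems}\label{sec:open}
Vertices are discarded in two places. Lemma~\ref{lem:compress} can fail for a small fraction of them, and the decomposition requires a good permutation. The second restriction is the substantial one. For the identity permutation, for example, the events of each list are consecutive, and the counters wrap around inside a cell.

\begin{enumerate}[label=\textbf{Q\arabic*.},leftmargin=2.5em,itemsep=5pt]
\item \emph{All vertices.} Is $\xcPSD(\Pi_n)=O(n)$, or at least $o(n\log n)$? This part of \cite[Problem P1]{B} is not settled here.
\item \emph{The exceptional fraction.} Can linear size be achieved while omitting only a fraction $(n!)^{-\varepsilon}$ of the vertices, for some fixed $\varepsilon>0$? Then $O(1/\varepsilon)$ permuted copies would cover all vertices, and a direct sum of their factorizations would answer Q1.
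\item \emph{Vertex ranks.} Proposition~\ref{prop:lower} forces vertex factors of rank $\Omega(\log n)$ in Theorem~\ref{thm:main}. The factors constructed here have rank $\Theta(n)$. What is the least rank that allows linear size for almost all vertices?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, \emph{Sorting in $c\log n$ parallel steps}, Combinatorica 3 (1983), 1--19.
\bibitem{B} A. Bhardwaj, \emph{Rank-sensitive vertex bounds for semidefinite lifts}, arXiv:2610.04498, 2026.
\bibitem{FS} H. Fawzi and M. Safey El Din, \emph{A lower bound on the positive semidefinite rank of convex bodies}, SIAM J. Appl. Algebra Geom. 2 (2018), 126--139.
\bibitem{G} M. X. Goemans, \emph{Smallest compact formulation for the permutahedron}, Math. Program. 153 (2015), 5--11.
\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas, \emph{Lifts of convex sets and cone factorizations}, Math. Oper. Res. 38 (2013), 248--264.
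\bibitem{GRT} J. Gouveia, R. Z. Robinson, and R. R. Thomas, \emph{Polytopes of minimum positive semidefinite rank}, Discrete Comput. Geom. 50 (2013), 679--699.
\bibitem{J} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KD} D. M. Kane and I. Diakonikolas, \emph{A nearly tight bound for fitting an ellipsoid to Gaussian random points}, Conference on Learning Theory, 2023.
\bibitem{M} B. Maurey, \emph{Construction de suites sym\'etriques}, C. R. Acad. Sci. Paris S\'er. A 288 (1979), 679--681.
\bibitem{NS} J. von Neumann and I. J. Schoenberg, \emph{Fourier integrals and metric geometry}, Trans. Amer. Math. Soc. 50 (1941), 226--251.
\bibitem{PTVW} A. Potechin, P. Turner, P. Venkat, and A. S. Wein, \emph{Near-optimal fitting of ellipsoids to random points}, Conference on Learning Theory, 2023.
\bibitem{SCPW} J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, \emph{Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting}, SIAM J. Matrix Anal. Appl. 33 (2012), 1395--1416.
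\bibitem{Sz} M. Szusterman, \emph{Markovian protocols and an upper bound on the extension complexity of the matching polytope}, arXiv:2602.11382, 2026.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Y} M. Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. 43 (1991), 441--466.
\end{thebibliography}
\end{document}
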